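\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bits}{\{0,1\}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title{Preventing False Discovery is\\ Exactly as Hard as Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardt and Ullman proved that, if one-way functions exist, no efficient algorithm holding $n$ samples can accurately answer $n^{3+o(1)}$ adaptive statistical queries. Steinke and Ullman lowered the number of queries to $O(n^2)$, which is essentially optimal. We prove the $O(n^2)$ bound under the weakest possible assumption: the \emph{worst-case} hardness of online learning, in Littlestone's mistake-bound model, for polynomial-size circuits. We also prove the converse. If this learning problem is easy, then exponentially many adaptive queries can be answered efficiently.

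The new assumption follows from one-way functions secure against circuits, and also from the hardness of PAC learning any efficiently evaluable class. It holds in a relativized world that has no one-way functions. A consequence is an unconditional dichotomy for non-uniform computation: either efficient algorithms are limited to quadratically many adaptive queries, or they can answer exponentially many, and can do so with differential privacy.
\end{abstract}

\tableofcontents

\section{Introduction}

A data set is rarely used only once. An analyst looks at one result, decides what to ask next, and returns to the same data. After enough such steps the questions depend on the sample, and a pattern found in the sample may be absent from the population. Dwork et al.~\cite{DFH} and Hardt and Ullman~\cite{HU} began the study of how long an algorithm can protect the analyst from such false discoveries.

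In their model an \emph{oracle} holds $n$ independent samples from an unknown distribution $\cD$ on $\bits^d$. An analyst submits predicates $q\colon\bits^d\to\bits$, written as circuits, and chooses each after seeing the earlier answers. The oracle is \emph{accurate} if its answers are close to the population values $q(\cD)=\E_{x\sim\cD}\,q(x)$. Efficient oracles can answer $\tilde\Omega(n^2)$ queries, and inefficient ones can answer exponentially many once $n$ is a large enough polynomial in $d$~\cite{DFH,BNS}. The main theorem of~\cite{HU} says that efficient oracles cannot answer $n^{3+o(1)}$ queries if one-way functions exist. Steinke and Ullman~\cite{SU} improved this to $O(n^2)$ under the same assumption.

This settles the number of queries, but it leaves open what causes the hardness. One-way functions require hard instances that can be generated efficiently together with their solutions. An oracle has to work for every distribution and every analyst, so a much weaker kind of hardness might already defeat it. We determine exactly which kind.

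Consider the following game. There is a secret $w\in\bits^\lambda$. A learner is shown circuits $C_1,C_2,\dots$ one at a time. It predicts each value $C_j(w)$ and is then told the truth. The secret and the circuits are worst-case. The halving algorithm makes at most $\lambda$ mistakes, but takes exponential time~\cite{Lit88}. We say that \emph{online learning is easy} if efficient learners achieve some fixed polynomial mistake bound $M(\lambda)$ on circuits of any polynomial size. Otherwise we say that it is \emph{hard}. Throughout, efficient learners and efficient oracles are polynomial-size circuits, and $n=n(d)$ is polynomially bounded.

\begin{theorem}\label{thm:main}
There is a constant $c$ such that, if online learning is hard, no efficient oracle given $n$ samples is accurate on $cn^2$ adaptive queries. This holds for every polynomially bounded $n(d)$, even if the oracle is allowed error $0.49$ and failure probability $1/2$.
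\end{theorem}

One-way functions make online learning hard. So do several worst-case assumptions that, to our knowledge, are not known to give one-way functions (Proposition~\ref{prop:sources}). For example, an efficient oracle for $cn^2$ queries would give polynomial-size PAC learners for DNF formulas, finite automata and general circuits, under every distribution.

The assumption of Theorem~\ref{thm:main} cannot be weakened further, because without it the conclusion is false.

\begin{theorem}\label{thm:converse}
If online learning is easy, then for some polynomial $n(d)$ there is an efficient oracle that answers $2^d$ adaptive queries with error $1/d$ and failure probability $2^{-d}$. This oracle is differentially private.
\end{theorem}

The two reductions also match quantitatively. An oracle that answers $cn^2$ queries from $n$ samples gives a learner that makes $O(n^2)$ mistakes (Theorem~\ref{thm:lower}). A learner that makes $M$ mistakes gives an oracle that answers $k\ge M$ queries with constant error from $O(\sqrt M\log k)$ samples (Theorem~\ref{thm:upper}). Both reductions apply to any bound on circuit size. They change circuit sizes polynomially and the dimension by at most a logarithmic factor. Up to these changes, the sample complexity under a given computational budget is $\sqrt{\min\{k,M\}}$ within factors logarithmic in $k$, where $M$ is the best mistake bound under that budget.

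Our third result shows that no relativizing argument can derive one-way functions from the new assumption.

\begin{theorem}\label{thm:separation}
There is a relativized world in which one-way functions do not exist, online learning is hard, and the conclusion of Theorem~\ref{thm:main} holds.
\end{theorem}

\paragraph{Conclusion.}
The quadratic barrier in adaptive data analysis is a barrier to prediction, and it could persist even if all cryptography were broken. An efficient method that passed it by a large enough constant factor would yield one that passes it by an exponential factor.

Our equivalence concerns non-uniform computation. Theorem~\ref{thm:main} rules out uniform oracles too, but it assumes hardness against circuits, and its analyst is a small circuit that we do not know how to find efficiently. We leave a characterization for uniform algorithms open.

\subsection{Proof overview}

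We keep the outer structure of the attacks in~\cite{HU,SU}. The population consists of $O(n)$ users, each with a secret. A query assigns a fingerprinting bit to each user, masked so that it can be read only with that user's secret. Users whose bits correlate with the answers are identified as sample members and excluded from later queries. Eventually the oracle has nothing useful left.

Earlier attacks mask the bits by encryption. Our masks come from the minimax theorem. Suppose no small learner makes fewer than $k$ mistakes. We show that there is then a distribution on tuples $(w;C_1,\dots,C_k)$ for which each label $C_j(w)$ is almost unpredictable \emph{at the moment when $C_j$ appears}. We give each user an independent tuple and use the labels as masks.

This is much less than encryption provides. The distribution need not be efficiently samplable. More seriously, $C_{j+1}$ may disclose the label of $C_j$, so the oracle may learn every mask one round after it is used. The proofs in~\cite{HU,SU} replace the whole interaction by an indistinguishable ideal one, in which the bits of users outside the sample are never available. Our masks do not allow this replacement.

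We therefore analyze the real interaction directly, by following two quadratic potentials. The expected change of each in one round consists of a variance term, which we bound unconditionally, and a cross term. The cross term would vanish if the current masks were truly random, even if the entire past were public. Hence a large cross term gives a predictor for a single current label. Drawing the fingerprinting bits from a P\'olya urn makes the required cancellations exact.

For the converse, we run the learner on a secret that is a small database approximating the sample. Its predictions suggest answers, and the sample is used only to detect mistakes privately.

\subsection{Connection to privacy and reconstruction attacks}

As in~\cite{HU,SU}, the attack reconstructs the sample. An oracle is \emph{blatantly non-private} if an analyst can recover nearly all of its data.

\begin{theorem}\label{thm:privacy}
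If online learning is hard, every efficient oracle that answers $\omega(n^2)$ adaptive queries to within $1/1000$ of their sample means, with probability $1-o(1)$, is blatantly non-private for infinitely many $d$.
\end{theorem}

Here too the assumption is necessary, since the private oracle of Theorem~\ref{thm:converse} is accurate on its sample. Steinke and Ullman observed that, if one-way functions exist, requiring privacy costs efficient oracles almost nothing in the number of queries. Theorems~\ref{thm:main} and~\ref{thm:converse} give a counterpart with no assumption. If any efficient oracle answers $cn^2$ queries, then a private one answers exponentially many from polynomially many samples.

\subsection{Related work}

The closest result is that of Steinke and Ullman~\cite{SU}. Later work determined the dependence on the error up to logarithmic factors~\cite{GLL}, and proved lower bounds for bounded domains~\cite{LT}, bounded space~\cite{DSWZ} and analysts who do not know $\cD$~\cite{NST}. The computational lower bounds in this line of work assume one-way functions or stronger primitives.

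Our rule for scoring and removing users descends from Tardos's code~\cite{Tar} and its interactive versions~\cite{LDR,SU}; see also~\cite{NSS}. The idea of tolerating a constant fraction of false accusations is from~\cite{SU}. The urn is a discrete form of the Beta prior, used for fingerprinting in~\cite{SU17}. Our minimax argument follows the pattern of Lipton and Young~\cite{LY} and of Nisan's proof of the hard-core lemma~\cite{Imp}.

Average-case hardness of learning yields one-way functions~\cite{BFKL}. Worst-case hardness of PAC learning is equivalent to hardness of refutation~\cite{Vad}, and Xiao~\cite{Xia} separated it from one-way functions in a relativized world. Our proof of Theorem~\ref{thm:separation} adapts ideas of Xiao and of Wee~\cite{Wee}. Sequences in which later examples disclose earlier labels appear in the work of Blum~\cite{Blu}. Efficient reductions from private \emph{learning} to online learning of a fixed class are studied in~\cite{GHM,Bun}.

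Using learners to answer queries privately is a well-established technique~\cite{RR,HR,GRU,HRS}. Our converse combines it with the small databases of~\cite{BLR}. The main new direction is the one from statistical validity to learning.

\section{Preliminaries}

The size of a circuit counts its inputs and gates. We identify a circuit of size at most $s$ with a description of $O(s\log s)$ bits. We set $\sgn(0)=1$. For a sample $x=(x_1,\dots,x_n)$, let $q(x)=\frac1n\sum_i q(x_i)$.

An oracle is a stateful randomized algorithm whose initial state is its sample. It has \emph{size} $\tau$ if a circuit of size $\tau$ maps its state, a query and fresh coins to an answer in $[0,1]$ and a new state.

\begin{definition}
An oracle is \emph{$(\alpha,\beta)$-accurate for $k$ queries of size $s$} if the following holds for every distribution $\cD$ and every analyst who adaptively asks $k$ queries of size at most $s$. With probability at least $1-\beta$ over $x\sim\cD^n$ and the interaction, every answer $a_j$ satisfies $|a_j-q_j(\cD)|\le\alpha$. It is \emph{$(\alpha,\beta)$-sample-accurate} if the same holds for every fixed $x$, with $q_j(x)$ in place of $q_j(\cD)$.
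\end{definition}

Given $n(d)$ and $k(d)$, an \emph{efficient} accurate oracle exists if, for every polynomial $s$, there are accurate oracles of size $\poly(d)$ for queries of size $s(d)$, for all large $d$. For polynomial $k$ this includes every oracle that is efficient in the sense of~\cite{HU}.

\subsection{Online learning}

Fix $\lambda$ and $s$. An \emph{example} is a circuit $C\colon\bits^\lambda\to\{\pm1\}$ of size at most $s$. A \emph{sequence of length $k$} is a tuple $\omega=(w;C_1,\dots,C_k)$ consisting of a secret $w\in\bits^\lambda$ and $k$ examples. Its \emph{labels} and \emph{views} are
\[
y_j(\omega)=C_j(w),\qquad v_j(\omega)=(C_1,y_1,\dots,C_{j-1},y_{j-1},C_j).
\]

\begin{definition}\label{def:learner}
A circuit $L$ is a \emph{$(\lambda,s,M)$-learner} if every sequence $\omega$ of length $M+1$ has an index $j$ with $L(v_j(\omega))=y_j(\omega)$. \emph{Online learning is easy} if there is a polynomial $M$ such that, for every polynomial $s$, there are $(\lambda,s(\lambda),M(\lambda))$-learners of size $\poly(\lambda)$ for all large $\lambda$.
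\end{definition}

This is the usual notion of a mistake bound. To run $L$ on an arbitrarily long stream, keep a list of only those labelled examples on which it has erred, and give it this list with each new example. If the list reached length $M+1$, it would violate the definition. Conversely, a deterministic online algorithm with mistake bound $M$ is right at least once in any $M+1$ steps.

\begin{proposition}\label{prop:sources}
Online learning is hard under each of the following assumptions about polynomial-size circuits.
\begin{enumerate}
\item There are one-way functions secure against them.
\item They cannot PAC learn some class of concepts that have $\lambda$-bit descriptions and can be evaluated in time $\poly(\lambda)$, even using arbitrary circuits as hypotheses.
\item For every integer $a\ge2$ there is a polynomial $s$ for which they cannot solve range avoidance: given a circuit of size $s(\lambda)$ from $\lambda$ to $\lambda^a$ bits, find a string outside its range.
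\end{enumerate}
\end{proposition}

\begin{proof}
Suppose online learning is easy, with mistake bound $M$.

(1) One-way functions give a pseudorandom generator with a $\lambda$-bit seed and $4(M+1)$ output bits~\cite{HILL}. Let $C_j$ compute the $j$th output, and run the learner with the bits of a given string as labels. On an output of the generator it makes at most $M$ mistakes. On a uniform string it reaches $M+1$ mistakes with probability at least $3/4$, by Chebyshev's inequality. This breaks the generator.

(2) Represent an instance $z$ by the circuit that maps $w$ to the value at $z$ of the concept described by $w$. This gives an efficient mistake-bound learner for the class, and hence an efficient PAC learner~\cite{Lit89}.

(3) Choose $a$ with $\lambda^a>M$, and let $C_j$ compute the $j$th output bit. For $j\le M+1$ put $y_j=-L(C_1,y_1,\dots,C_j)$. No string in the range begins with $y_1,\dots,y_{M+1}$.
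\end{proof}

\subsection{Fingerprinting with an urn}

Fix integers $N\ge1$ and $h\ge2$. A \emph{column} is a random vector $(c_0,\dots,c_N)\in\{\pm1\}^{N+1}$, generated in order. If $u$ of the entries $c_0,\dots,c_{m-1}$ equal $1$, then $c_m=1$ with probability $(u+1/h)/(m+2/h)$. Entry $c_i$ will belong to user $i\in[N]$, and $c_0$ is a reference bit. Put $\Delta_i=(c_i-c_0)/2\in\{-1,0,1\}$.

\begin{lemma}\label{lem:urn}
For every $i\in[N]$ we have $\E\Delta_i^2=\Pr[c_i\ne c_0]\le1/h$. For every $U\subseteq[N]$,
\[
\E[\Delta_i\mid c_U]=0\quad(i\notin U),
\qquad
\E\Big[\sum_{i\in U}\Delta_i-\frac{c_0}h\;\Big|\;c_U\Big]=0.
\]
\end{lemma}

\begin{proof}
Multiplying the conditional probabilities shows that the probability of a column depends only on its number of ones. So the entries are exchangeable. In particular $\Pr[c_i\ne c_0]=\Pr[c_1\ne c_0]=1/(h+2)$.

Let $t=\sum_{i\in U}c_i$. By exchangeability we may generate the entries in $U$ first. Thus every other entry, including $c_0$, has conditional mean $t/(|U|+2/h)$. This gives the first identity. It also gives the second, because the expression there equals $\frac12\big(t-(|U|+2/h)c_0\big)$.
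\end{proof}

\section{Unpredictable sequences}

In this section we obtain the object that takes the place of an encryption scheme.

\begin{definition}
A distribution $\mu$ on sequences of length $k$ is \emph{$(\tau,\eps)$-unpredictable} if
\[
\E_{\omega\sim\mu}\big[P(v_j(\omega))\,y_j(\omega)\big]\le\eps
\]
for every $j\le k$ and every $\{\pm1\}$-valued circuit $P$ of size at most $\tau$.
\end{definition}

\begin{lemma}\label{lem:minimax}
Either some distribution on sequences of length $k$ is $(\tau,\eps)$-unpredictable, or there is a $(\lambda,s,k-1)$-learner of size $\poly(\tau,k,s,1/\eps)$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of sequences of length $k$, so that $\ln|\Omega|=O(ks\log s)$. Consider the finite zero-sum game in which one player picks $\omega\in\Omega$, while the other picks a pair $(j,P)$ with $P$ of size at most $\tau$ and receives $P(v_j(\omega))y_j(\omega)$. Suppose no distribution is $(\tau,\eps)$-unpredictable. By the minimax theorem, some distribution on pairs has expected payoff at least $\eps$ against every $\omega$.

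Draw $R=\lfloor2\eps^{-2}\ln|\Omega|\rfloor+1$ independent pairs $(j_r,P_r)$ from it. By Hoeffding's inequality, their total payoff against a fixed $\omega$ is nonpositive with probability at most $e^{-R\eps^2/2}<1/|\Omega|$. So we can fix pairs whose total payoff is positive against every $\omega$. Let $F_j=\sum_{r:\,j_r=j}P_r$. Then
\[
\sum_{j=1}^kF_j(v_j(\omega))\,y_j(\omega)>0\qquad\text{for all }\omega\in\Omega.
\]
On a view $v$ containing $j$ examples, let $L(v)=\sgn F_j(v)$. For every $\omega$ some term of the sum is positive, and $L$ is correct at that index. Thus $L$ is a $(\lambda,s,k-1)$-learner, and it has the claimed size.
\end{proof}

\section{Lower bound for computationally bounded oracles}\label{sec:lower}

We now prove Theorem~\ref{thm:main}. We describe the attack in enough generality to use it again in Section~\ref{sec:privacy}.

\subsection{Description of the attack}

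Fix integers $h\ge2$ and $n\le N\le hn$, a cutoff $a^*\in\{1/2,1/400\}$, and a dimension $d\ge\lambda+\lceil\log_2N\rceil$. Set
\[
\sigma=h^2n,\qquad k=\sigma^2=h^4n^2,\qquad \eps=\frac1{8kN}.
\]
Let $\mu$ be a distribution on sequences of length $k$. Figure~\ref{fig:attack} gives the attack on an oracle $\cO$ of size $\tau$.

\begin{figure}[ht]
\begin{framed}
\noindent\textbf{Population.} For $i\in[N]$, independently draw $\omega_i=(w_i;C_{i,1},\dots,C_{i,k})\sim\mu$, and put $y_{i,j}=C_{i,j}(w_i)$. Let $\cD$ be uniform on the points $(i,w_i)$, padded to $d$ bits.

\medskip\noindent\textbf{Sample.} Draw $I=(i_1,\dots,i_n)\in[N]^n$, independently of the sequences. Give $\cO$ the points $(i_t,w_{i_t})$. Let $S=\{i_1,\dots,i_n\}$.

\medskip\noindent\textbf{Interaction.} Draw fresh independent columns $c^1,\dots,c^k$, with differences $\Delta_i^j=(c_i^j-c_0^j)/2$. Set all scores $z_i^0$ to $0$. For $j=1,\dots,k$:
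\begin{enumerate}
\item Let $A_j=\{i\in[N]:|z_i^{j-1}|<\sigma\}$. For $i\in A_j$, let $e_{i,j}=y_{i,j}c_i^j$.
\item Ask the query $q_j$, where $q_j(i,w)=1$ exactly when $i\in A_j$ and $C_{i,j}(w)e_{i,j}=1$.
\item On receiving the answer $a_j$, let $b_j=\sgn(a_j-a^*)$.
\item Let $z_i^j=z_i^{j-1}+b_j\Delta_i^j$ for $i\in A_j$, and $z_i^j=z_i^{j-1}$ for all other $i$.
\end{enumerate}
Let $T=\{i:|z_i^k|=\sigma\}$ be the set of accused users.
\end{framed}
\vspace{-4mm}
\caption{The attack. The distribution of $I$ is specified in each application.}
\label{fig:attack}
\end{figure}

The circuit for $q_j$ is assembled by a fixed polynomial-time procedure from $A_j$ and the pairs $(C_{i,j},e_{i,j})$ with $i\in A_j$. It has size at most $s'=O(N(s+d))$. On the population, $q_j(i,w_i)=1$ exactly when $i\in A_j$ and $c_i^j=1$. The scores are integers in $[-\sigma,\sigma]$, and a user outside $T$ belongs to every $A_j$. The analyst never uses $I$.

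\subsection{Analysis of the scores}\label{sec:scores}

Let $U_j=A_j\cap S$. Our two potentials are $Z_j$ and $W_j^2$, where
\[
Z_j=\sum_{i\notin S}(z_i^j)^2,\qquad
W_j=\sum_{l\le j}b_lX_l,\qquad
X_j=\sum_{i\in U_j}\Delta_i^j-\frac{c_0^j}h.
\]
The cross terms in their increments involve the quantities
\[
G_j=\sum_{i\in A_j\setminus S}z_i^{j-1}\Delta_i^j
\qquad\text{and}\qquad
G'_j=W_{j-1}X_j.
\]
Since $|X_j|\le2n$, we have $|G_j|\le N\sigma$ and $|G'_j|\le4n^2k$. The following lemma is the only place where the size of the oracle matters. It is proved in Appendix~\ref{app:reduction}.

\begin{lemma}\label{lem:round}
There is a bound $\tau^*=\poly(\tau,k,s)$ such that, if $\mu$ is $(\tau^*,\eps)$-unpredictable, then for every $j$,
\[
\E[b_jG_j]\le N\sigma\cdot N\eps
\qquad\text{and}\qquad
\E[b_jG'_j]\le4n^2k\cdot N\eps.
\]
\end{lemma}

For the rest of this subsection, assume that $\mu$ is $(\tau^*,\eps)$-unpredictable. We first show that few users outside the sample are accused.

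\begin{claim}\label{clm:innocent}
$\E|T\setminus S|\le2N/h$.
\end{claim}

\begin{proof}
We have $Z_j-Z_{j-1}\le2b_jG_j+\sum_{i\in[N]}(\Delta_i^j)^2$. By Lemmas~\ref{lem:urn} and~\ref{lem:round},
\[
\E[Z_j-Z_{j-1}]\le2N^2\sigma\eps+\frac Nh=\frac N{4\sigma}+\frac Nh\le\frac{2N}h.
\]
Thus $\E Z_k\le2kN/h$. Each user in $T\setminus S$ contributes $\sigma^2=k$ to $Z_k$.
\end{proof}

Next, the oracle can follow the reference bits only by raising the scores of its own sample, and those scores are bounded.

\begin{claim}\label{clm:correlation}
$\E\big|\sum_{j=1}^kb_jc_0^j\big|\le4k/h$.
\end{claim}

\begin{proof}
We have $W_j^2-W_{j-1}^2=2b_jG'_j+X_j^2$. By Lemma~\ref{lem:round}, this has expectation at most $8n^2kN\eps+4n^2=5n^2$. So $\E W_k^2\le5n^2k$, and $\E|W_k|\le\sqrt5\,n\sigma$. By the update rule for the scores,
\[
W_k=\sum_{i\in S}z_i^k-\frac1h\sum_{j=1}^kb_jc_0^j.
\]
The first sum has absolute value at most $n\sigma$. Hence $\E|\sum_jb_jc_0^j|\le(1+\sqrt5)hn\sigma\le4k/h$, where we used $hn=\sigma/h$.
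\end{proof}

\subsection{Putting it together}

We can now show that nearly half of the answers have error nearly $1/2$ or more.

\begin{theorem}\label{thm:lower}
There is a polynomial $p$ with the following property. Let $0<\gamma<1/2$, $h=\lceil5/\gamma^3\rceil$, $N=hn$, $k=h^4n^2$ and $d\ge\lambda+\lceil\log_2N\rceil$. Suppose there is no $(\lambda,s,k-1)$-learner of size at most $p(\tau,k,s)$.

Let $\cO$ be any oracle of size $\tau$ that takes $n$ samples in $\bits^d$ and queries of size $s'=O(N(s+d))$. Then there are a distribution $\cD$, uniform on $N$ points, and a deterministic analyst of size $\poly(k,s,d)$ such that
\[
\Pr\Big[\,|a_j-q_j(\cD)|>\tfrac12-\gamma\text{ for at least }(\tfrac12-\gamma)k\text{ indices }j\le k\Big]\ge1-\gamma.
\]
\end{theorem}

\begin{proof}
For a suitable $p$, Lemma~\ref{lem:minimax} gives a $(\tau^*,\eps)$-unpredictable $\mu$. Run the attack with $a^*=1/2$ and with $I$ uniform in $[N]^n$. Given the sequences, the sample is then distributed as $\cD^n$.

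Let $\bar c_j=(1+c_0^j)/2\in\bits$. The query $q_j$ takes the value $\bar c_j$ on every user $i\notin T$ with $c_i^j=c_0^j$. By Claim~\ref{clm:innocent} and Lemma~\ref{lem:urn},
\[
\E|q_j(\cD)-\bar c_j|\le\frac{n+2N/h}N+\frac1h=\frac4h.
\]
Let $Y_1$ be the fraction of rounds with $|q_j(\cD)-\bar c_j|\ge\gamma$, and let $Y_2=\frac1{2k}|\sum_jb_jc_0^j|$. By Markov's inequality and Claim~\ref{clm:correlation},
\[
\E[Y_1+Y_2]\le\frac4{h\gamma}+\frac2h\le\frac5{h\gamma}\le\gamma^2.
\]
So $Y_1+Y_2\le\gamma$ with probability at least $1-\gamma$.

The fraction of rounds with $b_j\ne c_0^j$ is at least $1/2-Y_2$. Thus, when $Y_1+Y_2\le\gamma$, at least $(1/2-\gamma)k$ rounds have both $b_j\ne c_0^j$ and $|q_j(\cD)-\bar c_j|<\gamma$. In such a round, either $a_j<1/2$ and $q_j(\cD)>1-\gamma$, or $a_j\ge1/2$ and $q_j(\cD)<\gamma$. In both cases the error exceeds $1/2-\gamma$.

By averaging, we can fix the sequences and the columns so that this event still has probability at least $1-\gamma$. This fixes $\cD$, and the analyst becomes a deterministic circuit with these values wired in.
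\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma=0.01$ and $c=h^4$. Suppose there is an efficient oracle with $n(d)$ samples that is $(0.49,1/2)$-accurate for $cn^2$ queries. Put $d=2\lambda$, so that $d\ge\lambda+\lceil\log_2N\rceil$ for large $\lambda$.

Let $s$ be any polynomial. Then $s'$ is polynomially bounded, so the oracle for queries of size $s'$ has polynomial size. The conclusion of Theorem~\ref{thm:lower} is false for this oracle. Hence, for all large $\lambda$, there is a polynomial-size learner for examples of size $s(\lambda)$ that makes fewer than $c\,n(2\lambda)^2$ mistakes. This bound does not depend on $s$, so online learning is easy.
\end{proof}

\subsection{Smaller errors}

The usual dilution of the population extends the bound to small error.

\begin{corollary}
There is a constant $c'$ such that, if online learning is hard and $1/n\le\alpha\le1/8$, no efficient oracle is $(\alpha,1/3)$-accurate for $c'\alpha^2n^2$ queries.
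\end{corollary}

\begin{proof}
Let $\rho\in[4\alpha,8\alpha)$ be a power of two, and let $n'=\lceil6\rho n\rceil=O(\alpha n)$. From such an oracle we build one that uses $n'$ samples in dimension $d-1$. Fill each of $n$ slots independently. With probability $\rho$ use $(1,x)$, where $x$ is the next unused sample, and otherwise use the zero string. By Markov's inequality the samples run out with probability at most $1/6$.

To answer $q$, ask the query $(b,x)\mapsto b\,q(x)$, divide the answer by $\rho$, and truncate to $[0,1]$. The new oracle is $(1/4,1/2)$-accurate. For large enough $c'$ it answers $c(n')^2$ queries, contradicting Theorem~\ref{thm:main}.
\end{proof}

\section{A matching upper bound}

In this section we prove Theorem~\ref{thm:converse}.

\subsection{Tools from differential privacy}

An oracle is \emph{$(\eps,\delta)$-differentially private} if, for every analyst, every two samples $x,x'$ that differ in one entry, and every set $E$ of transcripts, $\Pr_x[E]\le e^\eps\Pr_{x'}[E]+\delta$. We use two known results.

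\begin{theorem}[Transfer theorem~\cite{BNS}]\label{thm:transfer}
Let $\alpha,\beta\in(0,0.1)$. An oracle that is $(\alpha/64,\alpha\beta/64)$-differentially private and $(\alpha/64,\alpha\beta/64)$-sample-accurate for $k$ queries is $(\alpha,\beta)$-accurate for $k$ queries.
\end{theorem}

\begin{theorem}[Sparse vector; see {\cite[Section 3.6]{DR}}]\label{thm:sparse}
Let $\eps,\delta,\eta\in(0,1/2)$ and $1\le r\le K$. Suppose
$n\ge C_0\sqrt{r\log(1/\delta)}\,\log(K/\delta)/(\eps\eta)$,
where $C_0$ is an absolute constant. There is an efficient $(\eps,\delta)$-differentially private algorithm that receives up to $K$ adaptively chosen pairs $(q,\theta)$, replies ``above'' or ``below'' to each, and halts after $r$ replies of ``above''. With probability at least $1-\delta$, every ``above'' satisfies $q(x)>\theta-\eta$ and every ``below'' satisfies $q(x)<\theta+\eta$.
\end{theorem}

\subsection{From a learner to an oracle}

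\begin{theorem}\label{thm:upper}
Let $\alpha,\beta\in(0,0.1)$, $\eta=\alpha/192$ and $m=\lceil\eta^{-2}\ln(2k)\rceil$. Suppose there is an $(md,s_1,M)$-learner $L$ of size $\tau$, for a suitable $s_1=O(ms)$. Then there is an oracle of size $\poly(\tau,n,m,s)$ that is $(\alpha,\beta)$-accurate for $k$ queries of size $s$ and uses
\[
n=O\Big(\frac{\sqrt{(M+1)\log(1/(\alpha\beta))}}{\alpha^2}\,\log\frac{k+M}{\alpha\beta}\Big)
\]
samples in $\bits^d$. It is differentially private and sample-accurate, both with parameters $(\alpha/64,\alpha\beta/64)$.
\end{theorem}

\begin{proof}
Regard a secret as a database $u=(u_1,\dots,u_m)\in(\bits^d)^m$. For a query $q$ and $t\in[m]$, let $C_{q,t}(u)=1$ if $q(u)\ge t/m$, and let $C_{q,t}(u)=-1$ otherwise. This example has size $O(ms)$.

The oracle runs the algorithm of Theorem~\ref{thm:sparse} with $\eps=\alpha/64$, $\delta=\alpha\beta/64$, $r=M+1$ and $K=2(k+M+1)$. It keeps a list $H$ of labelled examples, initially empty, and handles a query $q$ as follows.
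\begin{enumerate}
\item Compute $\ell_t=L(H,C_{q,t})$ for $t\in[m]$, and set $\ell_0=1$ and $\ell_{m+1}=-1$. Take the least $t\in\{0,\dots,m\}$ with $\ell_t=1$ and $\ell_{t+1}=-1$. Let $g=t/m$.
\item Submit $(q,g+2\eta)$. If the reply is ``above'', append $(C_{q,t+1},1)$ to $H$ and return to step 1.
\item Submit $(1-q,1-g+2\eta)$. If the reply is ``above'', append $(C_{q,t},-1)$ to $H$ and return to step 1.
\item Answer $g$.
\end{enumerate}
If $H$ reaches length $M+1$, or if an example to be appended has an index outside $[m]$, the oracle gives up and answers $0$ from then on. At most $K$ pairs are submitted. The sample is accessed only through them, so the oracle is $(\eps,\delta)$-differentially private.

Suppose the guarantee of Theorem~\ref{thm:sparse} holds. Every answer given in step 4 is then within $3\eta=\alpha/64$ of $q(x)$. It remains to show that the oracle does not give up. An ``above'' in step 2 implies $q(x)>g+\eta$, so $t<m$. An ``above'' in step 3 implies $q(x)<g-\eta$, so $t>0$. Thus the indices stay in $[m]$.

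Now fix the at most $k$ queries asked in this execution. There is a database $u$ with $|q(u)-q(x)|\le\eta$ for all of them. Indeed, by Hoeffding's inequality, $m$ random entries of $x$ fail to have this property with probability at most $2ke^{-2\eta^2m}<1$. Whenever step 2 appends an example we have $q(u)>t/m$, and whenever step 3 does we have $q(u)<t/m$. So every label in $H$ is the true label for the secret $u$. By construction, $L$ mispredicts each entry of $H$ from the preceding entries. Definition~\ref{def:learner} therefore gives $|H|\le M$.

Hence the oracle is $(\alpha/64,\delta)$-sample-accurate, and Theorem~\ref{thm:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $k=2^d$, $\alpha=1/d$ and $\beta=2^{-d}$. Then $md=O(d^4)$. The mistake bound $M(md)$, and hence $n$, is at most a polynomial in $d$ that does not depend on the query size. For each polynomial query size, the oracle has polynomial size.
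\end{proof}

\section{Lower bound for avoiding blatant non-privacy}\label{sec:privacy}

We use the reconstruction game of~\cite{HU}. The analyst chooses $2n$ points, and the oracle receives a uniformly random subset $x$ of $n$ of them. After the interaction the analyst outputs a set $x'$. The oracle is blatantly non-private if $|x\triangle x'|\le n/100$ with probability $1-o(1)$.

\begin{theorem}\label{thm:reconstruct}
Let $h\ge2$, $N=2n$, $k=h^4n^2$ and $d\ge\lambda+\lceil\log_2N\rceil$. Suppose there is no $(\lambda,s,k-1)$-learner of size at most $p(\tau,k,s)$. For every oracle of size $\tau$ there is an analyst, asking $k$ queries of size $s'$, such that
\[
\Pr\Big[\max_j|a_j-q_j(x)|\le\tfrac1{1000}\ \text{ and }\ |x\triangle x'|>\tfrac n{100}\Big]\le\frac{5000}h.
\]
\end{theorem}

\begin{proof}
Take $\mu$ from Lemma~\ref{lem:minimax}. Run the attack with $a^*=1/400$ and with $I$ a uniformly random tuple of distinct indices. Output the points indexed by $T$. Call a round \emph{atypical} if more than $n/1000$ users $i\in S$ have $c_i^j\ne c_0^j$. By Lemma~\ref{lem:urn}, each round is atypical with probability at most $1000/h$. Markov's inequality and Claims~\ref{clm:innocent} and~\ref{clm:correlation} show that, except with probability $(800+4000+8)/h$,
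\[
|T\setminus S|\le\frac n{200},\qquad
\text{at most $k/4$ rounds are atypical},\qquad
\sum_jb_jc_0^j<\frac k2.
\]
Assume these three statements, and assume that all answers are within $1/1000$ of the sample means. It suffices to show that $|S\setminus T|\le n/200$.

If not, then $|U_j|>n/200$ in every round. Consider a round that is not atypical. If $c_0^j=1$, then $q_j(x)>4/1000$, so $a_j>3/1000>a^*$. If $c_0^j=-1$, then $q_j(x)\le1/1000$, so $a_j\le2/1000<a^*$. Thus $b_j=c_0^j$ in at least $3k/4$ rounds. This gives $\sum_jb_jc_0^j\ge k/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Put $d=2\lambda$. Let $h\le d$ tend to infinity slowly enough that the oracle answers $k=h^4n^2$ queries. Since $k$ is polynomially bounded and online learning is hard, there is a polynomial $s$ for which every polynomial size bound excludes $(\lambda,s(\lambda),k-1)$-learners for infinitely many $\lambda$. At the lengths where this happens for the bound $p(\tau,k,s)$, Theorem~\ref{thm:reconstruct} gives reconstruction with probability $1-o(1)$.
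\end{proof}

\appendix

\section{The reduction from Section~\ref{sec:lower}}\label{app:reduction}

We use a hybrid argument in the style of Yao~\cite{Yao}, confined to a single round. All earlier rounds remain as in the real attack.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Fix $j$. Let $(G,B)$ be either $(G_j,N\sigma)$ or $(G'_j,4n^2k)$, so that $|G|\le B$. We must show that $\E[b_jG]\le BN\eps$.

Let $\mathcal H$ consist of $I$, the secrets $w_i$ for $i\in S$, the views $v_j(\omega_i)$ for all $i\in[N]$, the columns $c^1,\dots,c^{j-1}$, and all coins of the oracle. It determines the first $j-1$ rounds, and hence the scores $z_i^{j-1}$, the sets $A_j$ and $U_j$, and $W_{j-1}$. It also determines $y_{i,j}$ for $i\in S$. The variable $G$ is a function of $(\mathcal H,c^j)$, and $c^j$ is independent of $\mathcal H$. So Lemma~\ref{lem:urn} gives
\begin{equation}\label{eq:centered}
\E[G\mid\mathcal H,c^j_{U_j}]=0.
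\end{equation}

The bit $b_j$ is a function of $\mathcal H$ and $(e_{i,j})_{i\in A_j}$. Let $r_1,\dots,r_N$ be fresh uniform signs. For $0\le t\le N$, let $b^{(t)}$ be the value of this function when $e_{i,j}$ is replaced by $r_ic_i^j$ for all $i\in A_j\setminus S$ with $i\le t$. Thus $b^{(0)}=b_j$.

\emph{The last hybrid.} Given $(\mathcal H,c^j)$, the signs $r_ic_i^j$ are independent and uniform. Therefore $\E[b^{(N)}\mid\mathcal H,c^j]$ depends only on $\mathcal H$ and $c^j_{U_j}$. By \eqref{eq:centered}, $\E[b^{(N)}G]=0$.

\emph{Adjacent hybrids.} Fix $t\in[N]$. If $t\in S$, then $b^{(t-1)}=b^{(t)}$, and we set $\Psi=0$. If $t\notin S$, let $\Phi(y)$ be the value of $b^{(t-1)}G$ when the sign $y$ is used in place of $y_{t,j}$ in forming the query, and set $\Psi=(\Phi(1)-\Phi(-1))/2$. In this case $b^{(t-1)}G=\Phi(y_{t,j})$ and $b^{(t)}G=\Phi(r_t)$. Averaging over $r_t$ gives
\[
\E[b^{(t-1)}G]-\E[b^{(t)}G]=\E[y_{t,j}\Psi],\qquad|\Psi|\le B.
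\]

Condition on $I$, all columns, the oracle's coins, the signs $r_i$, and the sequences $\omega_i$ with $i\ne t$. The sequence $\omega_t$ is still distributed as $\mu$. Moreover, $\Psi$ is now a function of $v_j(\omega_t)$ alone. It is zero if $t\in S$. Otherwise the sample does not involve $\omega_t$, so we can compute $\Psi$ by simulating the first $j-1$ rounds and then simulating round $j$ twice.

All values of $G$ are integer multiples of $1/h^2$, and $n,h,N\le k$ and $d\le\tau$. Hence, for each fixed $u\in[-B,B]$, the function $P_u=\sgn(\Psi-u)$ of the view has a circuit of size at most some $\tau^*=\poly(\tau,k,s)$. For $u$ uniform in $[-B,B]$ we have $\Psi=B\,\E_uP_u$. Unpredictability now gives $\E[y_{t,j}\Psi]\le B\eps$. Removing the conditioning and summing over $t$ proves the lemma.
\end{proof}

\section{Hardness without one-way functions}

We prove Theorem~\ref{thm:separation}. For every $\lambda$ and every $z\in\bits^\lambda$, choose $f(z)\in\bits^\lambda$ and $g(z)\in\{\pm1\}$ uniformly and independently. For $u\in\bits^\lambda$, let $V(z,u)=g(z)$ if $u=f(z)$, and let $V(z,u)=0$ otherwise. A call with a nonzero answer is a \emph{hit}. All algorithms and circuits, including examples and queries, may call $V$ and a fixed PSPACE-complete language.

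In this appendix we measure the size of a circuit by the length of its description, which changes sizes only polynomially. There are fewer than $2^{t+1}$ circuits of size at most $t$, and each makes at most $t$ calls.

\begin{claim}\label{clm:hard}
With probability one, for all large $\lambda$ there is no $(\lambda,\lambda^2,M)$-learner whose size and mistake bound $M$ are both at most $\tau=\lfloor2^{\lambda/5}\rfloor$.
\end{claim}

\begin{proof}
Fix a circuit $L$ and a bound $M$. Let $C_{z,r}(w)=\sgn V(z,w\oplus r)$. In a \emph{trial}, we pick a uniform $w$ and run $L$ from the empty list for up to $2M+1$ steps, keeping only its mistakes. At each step we take as the challenge the first $z\in\bits^\lambda$ that has not occurred in any challenge or call, in this trial or an earlier one. We present $C_{z,r}$ with $r=w\oplus f(z)$, whose label is $g(z)$. The trial succeeds, and stops, when $L$ makes $M+1$ mistakes. A successful trial shows that $L$ is not a learner.

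Condition on the earlier trials. For each new challenge, $r$ and the label are uniform and independent of $w$ and of everything seen so far. Consider a modified trial in which every call $(z,u)$ is answered by $0$ if $z$ has already been chosen as a challenge in the current trial. In it, the mistakes are independent fair coins, so the success probability is $1/2$. Also, the view of $L$ is independent of $w$. The real and modified trials agree unless $L$ calls $(z,w\oplus r)$ for one of these challenges $(z,r)$. This has probability at most $(2M+1)\tau2^{-\lambda}\le1/4$. So the real trial succeeds with conditional probability at least $1/4$.

Run $8\tau$ trials. They involve at most $48\tau^3<2^\lambda$ strings $z$, so a new challenge is always available. All of them fail with probability at most $(3/4)^{8\tau}\le2^{-3\tau}$. A union bound over $L$ and $M$, followed by the Borel--Cantelli lemma, proves the claim.
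\end{proof}

\begin{claim}\label{clm:invert}
There is a randomized polynomial-time algorithm for which the following holds with probability one. For all large $t$ and every circuit $F$ of size $t$, given $F$ and $F(x)$ for uniform $x$, it finds a preimage with probability at least $1-9/t$.
\end{claim}

\begin{proof}
Let $Q=t^3$, and call a length $\lambda$ \emph{long} if $2^\lambda\ge3Q$. The algorithm reads all of $V$ at the other lengths, using $O(Q^2)$ calls. It then evaluates $F$ on $t^2-1$ uniform inputs and records the hits. Let $F'$ be $F$ with $V$ replaced by the resulting table, where unrecorded entries are $0$. Since $F'$ does not call $V$, the PSPACE-complete language lets us sample a uniform preimage under $F'$, up to statistical distance $2^{-t}$. The algorithm outputs such a preimage of its input, if there is one.

Consider $t^2$ evaluations of a fixed $F$ on uniform inputs. They make at most $Q$ calls. Given the past, a call is a new hit at a long length with probability at most $1/(2Q)$. So there are at least $3t$ distinct long hits with probability at most $\binom Q{3t}(2Q)^{-3t}\le2^{-3t}$, over $V$ and the inputs. Apply Markov's inequality, a union bound over $F$, and the Borel--Cantelli lemma. For almost every $V$, all large $t$ and all $F$, this probability over the inputs alone is at most $2^{-t}$.

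Fix such a $V$. If there are fewer than $3t$ distinct long hits, then fewer than $3t$ evaluations contain a long hit that occurs in no other evaluation. By symmetry, the last evaluation contains such a hit with probability at most $3/t+2^{-t}\le4/t$. Therefore $\Pr[F'(x)\ne F(x)]\le4/t$, over the table and a uniform $x$.

Given the table, a uniform preimage $x'$ of $F'(x)$ under $F'$ is itself uniformly distributed. Hence $F(x')=F'(x')=F'(x)=F(x)$ with probability at least $1-8/t$. Adding the sampling error proves the claim.
\end{proof}

Fix a $V$ for which both claims hold. By Claim~\ref{clm:invert} there are no one-way functions, and by Claim~\ref{clm:hard} online learning is hard. The proof of Theorem~\ref{thm:main} only counts, composes and evaluates circuits, so it remains valid when they have the additional gates. This proves Theorem~\ref{thm:separation}. \qed

\end{document}
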